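# Stable Solutions of a Conic Linear System and the Distance to Ill-Posedness in Euclidean Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the feasibility problem

$$P:\quad \text{find } x\in C_X \text{ with } b-Ax\in C_Y,$$

where $C_X$ and $C_Y$ are closed convex cones in finite-dimensional Euclidean spaces. Let $\rho(d)$ be Renegar's distance to ill-posedness of the data $d=(A,b)$, with $A$ measured in the operator norm. The solutions of two nonsingular systems of linear equations satisfy $\|x-x'\|\le(1+\|x'\|)\|d-d'\|/\rho(d)$. We show that one solution can be assigned to every well-posed feasible instance of $P$ so that this inequality holds for all pairs of instances, up to an absolute constant. The constant depends on neither the dimensions nor the cones.

The assigned solution can have norm within a factor $1+\varepsilon$ of the least possible. The constant is then $O(\varepsilon^{-1/2})$, and this order is optimal. Alternatively, in the three cases treated by Freund and Vera, it can be the center of an inscribed ball of the size they guarantee. Well-posed infeasible instances have certificates of infeasibility that are equally stable. The choice of norm matters: for one equation over the nonnegative orthant with the $L_1$ norm, solutions within a constant factor of least norm force a constant of order at least $\log n$.

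**AMS Subject Classification:** 90C31, 90C25, 49J53, 54C65

**Keywords:** Conditioning, Conic Linear Systems, Perturbation Theory, Lipschitz Selection

## 1 Introduction

This paper studies how a solution of the system

$$P:\qquad b-Ax\in C_Y,\quad x\in C_X \tag{1.1}$$

can be made to depend on the data. Here $X$ and $Y$ are Euclidean spaces of dimensions $n$ and $m$, and $C_X\subset X$ and $C_Y\subset Y$ are fixed closed convex cones. We exclude only the trivial case $C_Y=Y$. The data $d=(A,b)$ has norm $\|d\|=\max\{\|A\|,\|b\|\}$, where $\|A\|$ is the operator norm.

Following Freund and Vera [6], let $X_d$ be the solution set of (1.1), and let $\mathcal F$ be the set of $d$ with $X_d\ne\emptyset$. The *distance to ill-posedness* $\rho(d)$ is the distance from $d$ to the boundary of $\mathcal F$, and the *condition measure* is $\mathcal C(d)=\|d\|/\rho(d)$. Both notions are due to Renegar [10], [11]. We write $\mathcal F_0$ and $\mathcal I_0$ for the sets of feasible and of infeasible instances with $\rho(d)>0$.

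Suppose that $P$ is a square nonsingular system $Ax=b$. Then $\rho(d)=1/\|A^{-1}\|$, and any solution $x'$ of $A'x'=b'$ satisfies

$$\|x-x'\|\le(1+\|x'\|)\,\frac{\|d-d'\|}{\rho(d)}. \tag{1.2}$$

This inequality is the reason that the condition number governs errors in linear algebra. A conic system has many solutions, so the analogous statement requires a choice. Call $s:\mathcal F_0\to X$ a *solution map* if $s(d)\in X_d$ for all $d$. Call it *$\Lambda$-stable* if

$$\|s(d)-s(d')\|\le\Lambda\,(1+\|s(d')\|)\,\frac{\|d-d'\|}{\rho(d)}\qquad\text{for all }d,d'\in\mathcal F_0. \tag{1.3}$$

Freund and Vera use $\mathcal C(d)$ to produce, for each instance, a solution that is deep in $X_d$ and not far from the origin. We ask whether such solutions can be chosen for all instances at once so that (1.3) holds, and how $\Lambda$ must grow with the dimension.

Earlier work gives less. Robinson [12] and Renegar [10] bound the distance from $x'\in X_{d'}$ to the *set* $X_d$, but the nearby point depends on $x'$. The least-norm solution is in general only Hölder continuous; see Daniel [2] and Theorem 5.1 below. Nunez and Freund [8] bound the variation of points on the central trajectory, with factors polynomial in the dimension. The Steiner point selects from arbitrary convex bodies with a Lipschitz constant of order $\sqrt n$, which cannot be improved in that generality [9]. The selection theorems of Dontchev [4] and Messerschmidt [7] give Lipschitz behavior at one point or on a dense set. A dimension-free bound is classical for linear equations, where the pseudo-inverse is available; see Wedin [13].

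The first purpose of this paper is to show that $\Lambda$ can be an absolute constant for every pair of cones. The difficulty lies in the variation of $A$. The set of pairs $(d,x)$ with $x\in X_d$ is not convex, the operator norm is not Euclidean, and one map has to serve all of $\mathcal F_0$. The second purpose is to determine what more can be required of a stable map: nearly least norm, or an inscribed ball around each solution. Our maps come from duality and compactness, and we do not claim an algorithm for evaluating them.

Section 2 collects the facts about $\rho(d)$ that we need. Section 3 proves a selection theorem for linear images of a cone, which is the main step. Section 4 applies it to consistent and to inconsistent systems. Section 5 gives two lower bounds.

## 2 Preliminaries and Further Notation

We identify Euclidean spaces with their duals and give products the Euclidean norm. The dual of a cone $C$ is $C^*$, and $\Pi_C$ is the projection onto $C$. The closed ball with center $x$ and radius $r$ is $B(x,r)$. All constants hidden in $O(\cdot)$ are absolute.

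The function $\rho$ is 1-Lipschitz. Also $\rho(d)\le\|d\|$, because the zero instance is ill-posed. The next result is Renegar's characterization [11]; compare the programs $P_r(d)$ and $P_\pi(d)$ of [6]. We include the short proof.

**Proposition 2.1**

*(i) If $d\in\mathcal F_0$ and $v\in Y$, there exist $u\in C_X$ and $\sigma\ge0$ with*
$$b\sigma-Au-v\in C_Y,\qquad \|u\|+\sigma\le\|v\|/\rho(d).$$

*(ii) If $d\in\mathcal I_0$ and $(f,\omega)\in X\times\mathbb R$, there exists $y\in C_Y^*$ with*
$$A^Ty-f\in C_X^*,\qquad -b^Ty\ge\omega,\qquad \|y\|\le\max\{\|f\|,|\omega|\}/\rho(d).$$

**Proof:** (i) The set $Q=\{b\sigma-Au-c: u\in C_X,\ \sigma\ge0,\ \|u\|+\sigma\le1,\ c\in C_Y\}$ is closed and convex. By homogeneity it suffices to show that $Q$ contains every $v$ with $\|v\|<\rho(d)$. Otherwise there are a unit vector $y$ and $\alpha<\rho(d)$ with $y^Tq<\alpha$ for all $q\in Q$. Then $y\in C_Y^*$ and $b^Ty<\alpha$. Moreover $p=\Pi_{C_X}(-A^Ty)$ satisfies $\|p\|\le\alpha$ and $A^Ty+p\in C_X^*$. Hence $y$ certifies that $(A+yp^T,\ b-\alpha y)$ is infeasible. This instance lies within $\alpha$ of $d$, a contradiction.

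(ii) Argue in the same way with $Q=\{(A^Ty-z,\ -b^Ty-t): y\in C_Y^*,\ \|y\|\le1,\ z\in C_X^*,\ t\ge0\}$. If the claim fails, separation gives $x\in C_X$ and $\sigma\ge0$ with $\|x\|+\sigma=1$ and $\operatorname{dist}(b\sigma-Ax,C_Y)<\rho(d)$. After a small perturbation we may assume $\sigma>0$. Choose $e$ with $\|e\|<\rho(d)$ and $b\sigma-Ax+e\in C_Y$. Then $x/\sigma$ solves the instance $(A-ex^T/\|x\|,\ b+e)$, where the correction to $A$ is omitted if $x=0$. This is again a contradiction. ∎

For $d\in\mathcal F_0$ define
$$\mu(d)=\min\{\|x\|:x\in X_d\},\qquad N(d)=1+\mu(d).$$
For $d\in\mathcal I_0$ define
$$\nu(d)=\min\{\|y\|: y\in C_Y^*,\ A^Ty\in C_X^*,\ -b^Ty\ge1\}.$$
Proposition 2.1(ii) gives $0<\nu(d)\le1/\rho(d)$.

When two instances $d,d'$ are under discussion, we put
$$\delta=\|d-d'\|/\rho(d).$$
We mark quantities evaluated at $d'$ with a prime, and write $\Delta$ for the unprimed value minus the primed one. We call $d'$ a *neighbor* of $d$ if $\delta\le1/2$.

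**Lemma 2.1** *Let $d,d'\in\mathcal F_0$.*

*(i) If $x\in C_X$ and $b-Ax+v\in C_Y$, then $\mu\le\|x\|+\|v\|/\rho$. In particular $\mu\le\mathcal C(d)$.*

*(ii) If $x'\in X_{d'}$, then $N\le(1+\|x'\|)(1+\delta)$.*

*(iii) The pair $(u,\sigma)$ of Proposition 2.1(i) satisfies $\sigma N\le2\|v\|/\rho$.*

**Proof:** For (i), take $(u,\sigma)$ from Proposition 2.1(i) and observe that $(x+u)/(1+\sigma)\in X_d$. The particular case is $x=0$, $v=-b$. For (ii), apply (i) with $x=x'$ and $v=\Delta A\,x'-\Delta b$. For (iii), suppose $\sigma>0$ and apply (i) to $u/\sigma$ and $-v/\sigma$. This gives $\sigma\mu\le\|u\|+\|v\|/\rho$, and we add $\sigma$ to both sides. ∎

**Lemma 2.2** *Let $d'$ be a neighbor of $d$. Then $\rho'/\rho$ and $\|d'\|/\|d\|$ lie between $(1+2\delta)^{-1}$ and $1+2\delta$. So does $N'/N$ if $d\in\mathcal F_0$, and so does $\nu'/\nu$ if $d\in\mathcal I_0$.*

**Proof:** The first two ratios lie in $[1-\delta,1+\delta]$. Lemma 2.1(ii) gives $N\le N'(1+\delta)$. For $\nu$, let $y'$ attain $\nu'$. Add to $y'$ the vector that Proposition 2.1(ii) provides for $(f,\omega)=(-\Delta A^Ty',\ \Delta b^Ty')$. The sum is admissible for $\nu$, so $\nu\le\nu'(1+\delta)$. The reverse bounds follow by exchanging $d$ and $d'$, since $\|d-d'\|/\rho'\le2\delta$. ∎

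## 3 A Selection Theorem for Linear Images of a Cone

Let $H$ and $Z$ be Euclidean spaces and let $G\subset H\times Z$ be a closed convex cone. Let $\{\Phi_a\}_{a\in T}$ be any family of invertible linear maps of $H\times Z$. Put $G_a=\Phi_aG$ and
$$\theta_{aa'}=\max\{\|\Phi_a\Phi_{a'}^{-1}-I\|,\ \|\Phi_{a'}\Phi_a^{-1}-I\|\}.$$
Throughout this section we assume:

$$\text{for all } a\in T \text{ and } v\in Z \text{ there is } p\in H \text{ with } (p,v)\in G_a \text{ and } \|p\|\le\|v\|. \tag{3.1}$$

**Theorem 3.1** *For any vectors $v_a\in Z$, $a\in T$, there exist $p_a\in H$ with $(p_a,v_a)\in G_a$, $\|p_a\|\le2\|v_a\|$, and*
$$\|p_a-p_{a'}\|\le2\|v_a-v_{a'}\|+20\,\theta_{aa'}\max\{\|v_a\|,\|v_{a'}\|\}\qquad\text{for all }a,a'\in T.$$

We motivate the proof as follows. By duality it is enough to prove the bounds on average over each finite weighted graph on $T$. This reduction, and the use of the resolvent of the graph, come from Ball's work on Lipschitz extension [1]. The resolvent takes nonnegative combinations, so it preserves a fixed cone, but it does not preserve the moving cones $G_a$. We therefore conjugate it by the maps $\Phi_a^T$. As in Davies' treatment of heat kernels [3], the conjugation adds a term of lower order. That term can be estimated by operator norms alone, which is why no dimension appears.

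Let $T=\{1,\dots,k\}$. Take weights $w_{ij}=w_{ji}\ge0$ with $w_{ii}=0$, and masses $\pi_i>0$ with

$$49\sum_jw_{ij}\theta_{ij}^2\le\pi_i\qquad\text{for all } i. \tag{3.2}$$

For functions $f,g$ from $T$ into a Euclidean space, define
$$\langle f,g\rangle=\sum_i\pi_if_i^Tg_i,\qquad |f|^2=\langle f,f\rangle,\qquad (Lf)_i=\frac1{\pi_i}\sum_jw_{ij}(f_i-f_j).$$
The operator $L$ is self-adjoint, and $\langle f,Lf\rangle=\mathcal E(f):=\sum_{i<j}w_{ij}\|f_i-f_j\|^2$. For $t\ge1$ define
$$J_t=(t+L)^{-1},\qquad |f|_t^2=\mathcal E(f)+t|f|^2,\qquad |f|_-^2=\langle f,J_1f\rangle .$$
The norms $|\cdot|_1$ and $|\cdot|_-$ are dual to each other. The $k\times k$ matrix $J_t$ has nonnegative entries, since $t+L$ is strictly diagonally dominant with positive diagonal and nonpositive off-diagonal entries. Diagonalizing $L$ gives

$$|f|_-^2=\int_1^\infty|J_tf|^2\,dt. \tag{3.3}$$

**Lemma 3.1** *Assume (3.2). If $(\xi_i,\zeta_i)\in G_i^*$ for every $i$, then $|\zeta|_-\le2|\xi|_-$.*

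**Lemma 3.2** *Assume (3.2). For every $v:T\to Z$ there is $p:T\to H$ with $(p_i,v_i)\in G_i$ for every $i$ and $|p|_1\le2|v|_1$.*

The proofs of the two lemmas and of the theorem follow.

**Proof of Lemma 3.1:** Define $(\Psi g)_i=\Phi_i^Tg_i$ and $D=\Psi^{-1}L\Psi-L$. Then
$$(Dg)_i=-\frac1{\pi_i}\sum_jw_{ij}E_{ij}g_j,\qquad\text{where } E_{ij}=\Phi_i^{-T}\Phi_j^T-I .$$
We have $\|E_{ij}\|\le\theta_{ij}$. Since $(I+E_{ij})(I+E_{ji})=I$, we also have $E_{ji}=-E_{ij}-E_{ij}E_{ji}$. Combining the terms $(i,j)$ and $(j,i)$ gives
$$-\langle f,Dg\rangle=\sum_{i<j}w_{ij}\Big[(f_i-f_j)^TE_{ij}g_i-f_i^TE_{ij}(g_i-g_j)-f_j^TE_{ij}E_{ji}g_i\Big].$$
By (3.2) and the Cauchy–Schwarz inequality, for $t\ge1$,

$$|\langle f,Dg\rangle|\le\tfrac17\,\mathcal E(f)^{1/2}|g|+\tfrac17\,|f|\,\mathcal E(g)^{1/2}+\tfrac1{49}|f||g|\le\frac{8}{49\sqrt t}\,|f|_t\,|g|_t. \tag{3.4}$$

Now let $z=(\xi,\zeta)$, fix $t\ge1$, and put $g=\Psi^{-1}J_t\Psi z$ and $h=g-J_tz$. Then
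$$(t+L+D)g=z,\qquad (t+L)h=-Dg.$$
Pairing the first equation with $g$ and using (3.4) gives $|g|_t^2\le|g|_t|z|_-+\frac8{49}|g|_t^2$. Thus $|g|_t\le\frac{49}{41}|z|_-$. Pairing the second equation with $h$ gives $|h|_t\le\frac8{49\sqrt t}|g|_t$. Therefore

$$|h|\le t^{-1/2}|h|_t\le\frac{8}{41\,t}\,|z|_-. \tag{3.5}$$

The function $\Psi z$ takes values in $G^*$, and hence so does $J_t\Psi z$. It follows that $g_i\in G_i^*$ for every $i$. Every $(\xi_0,\zeta_0)\in G_i^*$ satisfies $\|\zeta_0\|\le\|\xi_0\|$, as one sees by applying (3.1) with $v=-\zeta_0$. So the $Z$-component of $g$ has norm at most that of its $H$-component. Since $g=J_tz+h$, we obtain
$$|J_t\zeta|\le|J_t\xi|+\sqrt2\,|h|.$$
Take $L_2$ norms over $t\in[1,\infty)$ and use (3.3) and (3.5):
$$|\zeta|_-\le|\xi|_-+\frac{8\sqrt2}{41}|z|_-\le|\xi|_-+\tfrac13\big(|\xi|_-+|\zeta|_-\big).$$
Rearranging proves the lemma. ∎

**Proof of Lemma 3.2:** Suppose that the compact convex set $\{p:|p|_1\le2|v|_1\}\times\{v\}$ is disjoint from the closed convex cone $\prod_iG_i$. Strict separation gives $(\xi,\zeta)$ with $(\xi_i,\zeta_i)\in G_i^*$ for every $i$ and
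$$2|v|_1|\xi|_-+\langle\zeta,v\rangle<0.$$
But Lemma 3.1 gives $-\langle\zeta,v\rangle\le|\zeta|_-|v|_1\le2|\xi|_-|v|_1$, a contradiction. ∎

**Proof of Theorem 3.1:** First let $T$ be finite. On the nonempty closed convex set $F=\{p:(p_i,v_i)\in G_i\text{ for all }i\}$, consider the convex functions
$$\phi_i(p)=\|p_i\|^2-4\|v_i\|^2,$$
$$\phi_{ij}(p)=\|p_i-p_j\|^2-4\|v_i-v_j\|^2-196\,\theta_{ij}^2\big(\|v_i\|^2+\|v_j\|^2\big),\qquad i<j.$$
Since $14\sqrt2<20$, it suffices to find $p\in F$ at which all of them are nonpositive.

Consider the set of vectors that dominate $(\phi_i(p),\phi_{ij}(p))$ coordinatewise for some $p\in F$. It is convex, and it is closed because bounds on the $\phi_i$ bound $p$. If it does not contain the origin, there are $\lambda_i\ge0$ and $w_{ij}\ge0$ with

$$\inf_{p\in F}\Big[\sum_i\lambda_i\phi_i(p)+\sum_{i<j}w_{ij}\phi_{ij}(p)\Big]>0. \tag{3.6}$$

Each $\phi_i$ is bounded below, so we may increase the $\lambda_i$ slightly and assume that they are positive. Extend $w$ symmetrically and set $\pi_i=\lambda_i+49\sum_jw_{ij}\theta_{ij}^2$. Then (3.2) holds, and Lemma 3.2 gives $p\in F$ with
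$$\sum_i\lambda_i\|p_i\|^2+\mathcal E(p)\le|p|_1^2\le4\sum_i\pi_i\|v_i\|^2+4\mathcal E(v).$$
This says that the bracket in (3.6) is nonpositive at $p$, a contradiction.

For arbitrary $T$, each $p_a$ ranges over the compact set $\{p:(p,v_a)\in G_a,\ \|p\|\le2\|v_a\|\}$. The remaining conditions are closed, and any finitely many of them can be satisfied together. Tychonoff's theorem completes the proof. ∎

## 4 Stable Solutions and Stable Certificates

In this section $\kappa$ denotes a sufficiently large absolute constant. We treat consistent systems first and inconsistent systems second.

### 4.1 Results when P is consistent

**Theorem 4.1** *For every $\varepsilon\in(0,1]$ there is a $(\kappa/\sqrt\varepsilon)$-stable solution map $s$ with $\|s(d)\|\le(1+\varepsilon)\mu(d)$ for all $d\in\mathcal F_0$.*

With $\varepsilon=1$, this extends (1.2), up to the factor $\kappa$, to all conic systems in Euclidean norms. The cones need not be pointed or have interior points.

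The second result concerns inscribed balls. Suppose that $\tau\in(0,1]$, and that $\bar x\in X$ and $\bar z\in Y$ are vectors of norm at most one such that $B(\bar x,\tau)\subset C_X$ and either

(a) $B(\bar z,\tau)\subset C_Y$, or

(b) $C_Y=\{0\}$ and $\bar z=0$.

This covers the three cases of [6]. For a regular cone $C_Y$, the largest radius possible in (a) is the constant $\beta^*$ of that paper.

**Theorem 4.2** *Under these assumptions there is a $\kappa$-stable solution map $\hat x$ with the following properties. For $d\in\mathcal F_0$ put $r=\tau N(d)/(19\,\mathcal C(d))$ and $R=21N(d)$. Then:*

*(i) $B(\hat x(d),r)\subset X_d$ in case (a), and $B(\hat x(d),r)\cap\{x:Ax=b\}\subset X_d$ in case (b);*

*(ii) $B(\hat x(d),r)\subset B(0,R)$;*

*(iii) $R/r\le400\,\mathcal C(d)/\tau$, $\quad r\ge\tau/(19\,\mathcal C(d))$, and $R\le42\,\mathcal C(d)$.*

These bounds have the same order in $\mathcal C(d)$ as those of [6]. The new assertion is that the centers satisfy (1.3), with a constant that does not even depend on $\tau$.

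Both maps are built in two stages. Tikhonov regularization gives a point that is nearly feasible, and Theorem 3.1 removes its residual.

**Lemma 4.1** *For every $\varepsilon\in(0,1]$ there are maps $x_0:\mathcal F_0\to C_X$ and $e_0:\mathcal F_0\to Y$ with*
$$b-Ax_0+\rho Ne_0\in C_Y,\qquad\|x_0\|\le\mu,\qquad\|e_0\|\le\frac{\varepsilon\mu}{6N}.$$
*For neighbors they satisfy $\|\Delta x_0\|=O(\delta N/\sqrt\varepsilon)$ and $\|\Delta e_0\|=O(\delta)$.*

**Lemma 4.2** *Let $e:\mathcal F_0\to Y$ satisfy $\|e\|\le3$, and $\|\Delta e\|=O(\delta)$ for neighbors. Then there are maps $u:\mathcal F_0\to C_X$ and $\sigma:\mathcal F_0\to\mathbb R_+$ with*
$$b\sigma-Au-\rho Ne\in C_Y,\qquad\|u\|\le6N\|e\|,\qquad\sigma\le6\|e\|.$$
*For neighbors they satisfy $\|\Delta u\|=O(\delta N)$ and $|\Delta\sigma|=O(\delta)$.*

We now give the four proofs. Lemma 2.2 is used throughout to compare primed and unprimed quantities.

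**Proof of Lemma 4.1:** Put $\gamma=\varepsilon\rho^2/12$, and let $x_0$ minimize $\|x\|^2+\gamma^{-1}\operatorname{dist}(b-Ax,C_Y)^2$ over $C_X$. Define $c=\Pi_{C_Y}(b-Ax_0)$, and define $y$ and $z$ by
$$c=b-Ax_0+\gamma y,\qquad z=x_0+A^Ty.$$
The properties of the projection and the optimality of $x_0$ give

$$c\in C_Y,\quad y\in C_Y^*,\quad y^Tc=0,\qquad x_0\in C_X,\quad z\in C_X^*,\quad z^Tx_0=0. \tag{4.1}$$

Comparison with the least-norm solution gives $\|x_0\|^2+\gamma\|y\|^2\le\mu^2$. Lemma 2.1(i) gives $\mu-\|x_0\|\le\gamma\|y\|/\rho$. Hence $\gamma\|y\|^2\le2\mu\gamma\|y\|/\rho$, and so $\|y\|\le2\mu/\rho$. The vector $e_0=\gamma y/(\rho N)$ therefore has the stated size.

For neighbors, (4.1) implies $\Delta z^T\Delta x_0\le0$ and $\Delta y^T\Delta c\le0$. Here
$$\Delta z=\Delta x_0+A^T\Delta y+\Delta A^Ty',\qquad \Delta c=\Delta b-A\Delta x_0-\Delta A\,x_0'+\gamma\Delta y+\Delta\gamma\,y'.$$
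When the two inequalities are added, the terms containing $A$ cancel. We obtain
$$\|\Delta x_0\|^2+\gamma\|\Delta y\|^2\le\|\Delta A^Ty'\|\,\|\Delta x_0\|+\|\Delta b-\Delta A\,x_0'+\Delta\gamma\,y'\|\,\|\Delta y\|.$$
Since $\|y'\|=O(N/\rho)$ and $|\Delta\gamma|=O(\delta\rho^2)$, the two coefficients on the right are $O(\delta N)$ and $O(\delta\rho N)$. It follows that
$$\big(\|\Delta x_0\|^2+\gamma\|\Delta y\|^2\big)^{1/2}=O(\delta N/\sqrt\varepsilon).$$
This is the bound on $\Delta x_0$. It also gives $\gamma\|\Delta y\|=O(\delta\rho N)$. Thus $\|\Delta(\gamma y)\|=O(\delta\rho N)$, and $\|\Delta e_0\|=O(\delta)$. ∎

**Proof of Lemma 4.2:** Take $H=X\times\mathbb R$, $Z=Y$, $G=C_X\times\mathbb R_+\times C_Y$, and $T=\mathcal F_0$. Define
$$\Phi_d(u,\sigma,c)=\left(\frac u{3N},\ \frac\sigma3,\ \frac{b\sigma-Au-c}{\rho N}\right).$$
Given $v\in Y$, apply Proposition 2.1(i) and Lemma 2.1(iii) to $\rho Nv$. The resulting pair has $\|u\|\le N\|v\|$ and $\sigma\le2\|v\|$. Since $\sqrt5<3$, condition (3.1) holds.

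A direct calculation gives
$$\Phi_{d'}\Phi_d^{-1}(p,q,v)=\left(\frac N{N'}\,p,\ \ q,\ \ \frac{\rho Nv-3q\,\Delta b+3N\Delta A\,p}{\rho'N'}\right).$$
For neighbors this map differs from the identity by $O(\delta)$, because $\|\Delta A\|,\|\Delta b\|\le\delta\rho$ and $N\ge1$. The same holds with $d$ and $d'$ exchanged, so $\theta_{dd'}=O(\delta)$.

Apply Theorem 3.1 with $v_d=e(d)$, and write the resulting vector as $p_d=(u/(3N),\,\sigma/3)$. Then $(p_d,e(d))\in\Phi_dG$ and $\|p_d\|\le2\|e(d)\|$, and for neighbors $\|p_d-p_{d'}\|=O(\delta)$. These are the assertions of the lemma. ∎

**Proof of Theorem 4.1:** Apply Lemma 4.2 with $e=e_0$, and put $s=(x_0+u)/(1+\sigma)$. Adding the inclusions of the two lemmas shows that $s(d)\in X_d$. Also $\|s\|\le\mu+6N\|e_0\|\le(1+\varepsilon)\mu$.

For neighbors,
$$\|\Delta s\|\le\|\Delta x_0\|+\|\Delta u\|+\|x_0'+u'\|\,|\Delta\sigma|=O(\delta N/\sqrt\varepsilon),$$
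and Lemma 2.1(ii) gives $N\le\frac32(1+\|s'\|)$. This proves (1.3) when $\delta\le1/2$.

When $\delta>1/2$, we use only the bound $\|s\|\le20N$. Together with Lemma 2.1(ii) it gives

$$\|\Delta s\|\le\|s\|+\|s'\|\le21(1+\delta)(1+\|s'\|)\le63\,\delta\,(1+\|s'\|). \tag{4.2}$$

This proves (1.3) in the remaining case. ∎

**Proof of Theorem 4.2:** Take $x_0$ and $e_0$ from Lemma 4.1 with $\varepsilon=1$. Put
$$e=e_0+\bar z+\frac{A\bar x}{\|d\|},\qquad \eta=\frac{\rho N}{\|d\|}=\frac N{\mathcal C(d)}\le N.$$
Then $\|e\|\le3$. For neighbors, $\|\Delta e\|=O(\delta)$ and $|\Delta\eta|=O(\delta N)$, because $\rho\le\|d\|$. Let $u$ and $\sigma$ be given by Lemma 4.2, and define
$$\hat x=\frac{x_0+u+\eta\bar x}{1+\sigma}.$$
We have $\sigma\le18$ and $\|\hat x\|\le20N$. Adding the inclusions of the two lemmas gives
$$b-A\hat x-\frac{\eta\|d\|}{1+\sigma}\,\bar z\in C_Y,\qquad \hat x-\frac\eta{1+\sigma}\,\bar x\in C_X.$$
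Since $r=\tau\eta/19\le\tau\eta/(1+\sigma)$ and $\|A\|\le\|d\|$, part (i) follows from the assumptions on $\bar x$ and $\bar z$. Part (ii) holds because $r\le N$. Part (iii) holds because $1\le N\le2\,\mathcal C(d)$, by Lemma 2.1(i).

For neighbors, $\|\Delta\hat x\|=O(\delta N)$ as in the preceding proof. For all other pairs, (4.2) applies to $\hat x$. ∎

### 4.2 Results when P is not consistent

The objects to be selected are now certificates, that is, vectors $y\in C_Y^*$ with $A^Ty\in C_X^*$ and $b^Ty<0$. These conditions are homogeneous, so we require $y$ to have unit length.

**Theorem 4.3** *There is a map $\hat y:\mathcal I_0\to C_Y^*$ such that, for all $d,d'\in\mathcal I_0$,*
$$\|\hat y(d)\|=1,\qquad A^T\hat y(d)\in C_X^*,\qquad b^T\hat y(d)\le-\rho(d)/4,$$
*and*
$$\|\hat y(d)-\hat y(d')\|\le\kappa\,\frac{\|d-d'\|}{\rho(d)}.$$

**Proof:** Take $H=Y$, $Z=X\times\mathbb R$, $G=C_Y^*\times C_X^*\times\mathbb R_+$, and $T=\mathcal I_0$. Define
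$$\Phi_d(y,z,t)=\left(\frac y{2\nu},\ \frac{A^Ty-z}{\rho\nu},\ -b^Ty-t\right).$$
To verify (3.1) for $(f,\omega)\in Z$, let $y_1$ be given by Proposition 2.1(ii) for $(\rho\nu f,0)$, and let $y_2$ attain $\nu$. Then $y=y_1+|\omega|y_2$ satisfies $A^Ty-\rho\nu f\in C_X^*$ and $-b^Ty\ge\omega$. Moreover
$$\frac{\|y\|}{2\nu}\le\frac{\|f\|+|\omega|}2\le\|(f,\omega)\|.$$

Next,
$$\Phi_{d'}\Phi_d^{-1}(p,f,\omega)=\left(\frac\nu{\nu'}\,p,\ \ \frac{\rho\nu f-2\nu\,\Delta A^Tp}{\rho'\nu'},\ \ \omega+2\nu\,\Delta b^Tp\right).$$
Lemma 2.2 and the inequality $\rho\nu\le1$, applied at both $d$ and $d'$, give $\theta_{dd'}=O(\delta)$ for neighbors.

Apply Theorem 3.1 with the constant vector $v_d=(0,1)$. We obtain $p_d$ with $\|p_d\|\le2$, and with $\|p_d-p_{d'}\|=O(\delta)$ for neighbors. The vector $2\nu p_d$ is admissible in the definition of $\nu$, so $\|p_d\|\ge1/2$. Put $\hat y(d)=p_d/\|p_d\|$. Then $-b^T\hat y\ge1/(4\nu)\ge\rho/4$, and $\|\Delta\hat y\|=O(\delta)$ for neighbors. For all other pairs, $\|\Delta\hat y\|\le2\le4\delta$. ∎

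## 5 Lower Bounds

This section shows that the order $\varepsilon^{-1/2}$ in Theorem 4.1 cannot be improved, and that the theorem does not hold for arbitrary norms. Both proofs are at the end of the section.

**Theorem 5.1** *Let $C_X=X=\mathbb R^2$ and $C_Y=\mathbb R^2_+$, with Euclidean norms, and let $0<\varepsilon\le1/64$. If $s$ is a $\Lambda$-stable solution map with $\|s(d)\|\le(1+\varepsilon)\mu(d)$ for all $d\in\mathcal F_0$, then $\Lambda\ge1/(100\sqrt\varepsilon)$.*

In particular, the least-norm solution is not $\Lambda$-stable for any $\Lambda$.

The definitions of $\rho$, $\mu$ and stability make sense in any norms. For the orthant, the $L_1$ norm is the most favorable one in [6], since it is linear on the cone and gives $\beta=1$. For stability it is worse than the Euclidean norm.

**Theorem 5.2** *Let $X=\mathbb R^n$ have the $L_1$ norm, where $n\ge4$ is a power of two. Let $C_X=\mathbb R^n_+$, $Y=\mathbb R$, and $C_Y=\{0\}$. If $s$ is a $\Lambda$-stable solution map with $\|s(d)\|\le\alpha\,\mu(d)$ for all $d\in\mathcal F_0$, then*
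$$(4\Lambda+1)(\alpha+1)\ge\log_2n .$$

A similar logarithmic bound is known for soft-max functions [5]. The obstruction here is global. Each instance used in the proof has a coefficient equal to $1$, and on a ball of radius $1/2$ around that instance the corresponding variable alone gives a solution with an absolute Lipschitz constant. Thus stable local choices need not fit together into a stable solution map. Theorem 3.1 is what supplies the global map in Euclidean norms.

**Proof of Theorem 5.1:** Put $t=8\sqrt\varepsilon\le1$, and consider the instances
$$d:\quad x_1+tx_2\ge1,\quad x_1-tx_2\ge1,$$
$$d':\quad x_1+tx_2\ge1+t^2,\quad x_1-tx_2\ge1-t^2 .$$
A perturbation of norm less than one leaves both coefficients of $x_1$ positive, so $\rho,\rho'\ge1$. Also $\|d-d'\|=\sqrt2\,t^2\le91\varepsilon$. The least-norm solutions are $(1,0)$ and $(1,t)$.

If $x^*$ is the least-norm point of a convex set containing $s$, then $\|s-x^*\|^2\le\|s\|^2-\|x^*\|^2$. In our situation the right side is at most $3\varepsilon\|x^*\|^2$. Hence
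$$\|s(d)-s(d')\|\ge(8-\sqrt3-\sqrt6)\sqrt\varepsilon\ge3\sqrt\varepsilon .$$
Since $\|s(d')\|\le2$, inequality (1.3) gives $3\sqrt\varepsilon\le273\Lambda\varepsilon$. ∎

**Proof of Theorem 5.2:** Let $\mathcal A$ be the set of $a\in[-1,1]^n$ that have an entry $1$ and an entry $-1$. For $a\in\mathcal A$, the instance $a^Tx=1$, $x\ge0$ has $\rho\ge1$ and $\mu=1$. Write $x(a)$ for the solution that $s$ assigns to it. Then
$$\|x(a)\|_1\le\alpha,\qquad\|x(a)-x(a')\|_1\le M\|a-a'\|_\infty,\qquad\text{where } M=\Lambda(1+\alpha).$$
Averaging the map over permutations of the coordinates preserves feasibility and both bounds. We may therefore assume that equal entries of $a$ receive equal entries of $x(a)$.

Write $n=2^{K+1}$. Partition all but one of the indices into blocks $I_0,\dots,I_K$ with $|I_k|=2^k$. Let $a$ equal $\ell_k=1-k/K$ on $I_k$, and $-1$ at the remaining index. Let $q_k$ be the sum of the entries of $x(a)$ on $I_k$.

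For each even $k<K$, raise the entries of $a$ on $I_{k+1}$ to $\ell_k$. The resulting vector $a'\in\mathcal A$ is within $1/K$ of $a$, and its block sums satisfy $q_k'=q_{k+1}'/2$ for these $k$. Hence the sum of $|q_k-q_{k+1}/2|$ over even $k<K$ is at most $M/K$. The same argument applies to odd $k$.

On the other hand, $a^Tx(a)=1$ implies $\sum_k\ell_kq_k\ge1$. Using $\ell_K=0$ and $\ell_{k-1}=\ell_k+1/K$, we obtain
$$\frac{2M}K\ \ge\ \sum_{k<K}\ell_k\Big(q_k-\frac{q_{k+1}}2\Big)\ \ge\ \frac12\sum_{k=0}^K\ell_kq_k-\frac1{2K}\sum_{k=0}^Kq_k\ \ge\ \frac12-\frac\alpha{2K}.$$
Thus $\log_2n=K+1\le4M+\alpha+1=(4\Lambda+1)(\alpha+1)$. ∎
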